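# All-or-Nothing Limits on Exploiting Piecewise Linear Structure with Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening tests and working set algorithms simplify a sum of piecewise functions by learning which terms are linear near the minimizer. We determine the worst-case cost of learning this, counted in products with the data matrix or its transpose, for linear SVMs whose solution lies at inverse-polynomial distance from every kink. With $m$ examples and $n$ features, we construct random problems on which no algorithm using a small constant times $\min\{n, m/\log m\}$ products predicts the active piece of even one term, of its own choosing, with probability above $\frac12+m^{-2}$. Within this budget, with high probability, a safe screening test removes nothing. The bound is tight up to a constant factor: $O(\min\{n,m/\log m\})$ products, together with exponential computation, recover the exact solution with high probability.

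## 1 Introduction

Many training objectives become simple once their solution is known. In a support vector machine, each example that is not exactly on the margin contributes a term that is linear near the optimal model. All such terms can be merged into one.

Two families of methods search for this simplification during optimization. *Screening* tests certify the active pieces of individual terms [2–4]. *Working set* algorithms guess the active pieces, solve the simplified problem, and revise their guesses. Johnson and Guestrin [1, 5] derive both from one analysis of sums of piecewise functions. Their motivation is that the set $\mathcal W^\star$ of terms that cannot be linearized at the solution is often small.

This theory leaves two questions open. First, it bounds the progress per iteration, but it does not bound the subproblem sizes in terms of $|\mathcal W^\star|$. Can some method guarantee few iterations and small subproblems whenever $\mathcal W^\star$ is small? Second, the experiments of [1] show that screening often does little until a good solution is available. Could a better test remove at least a few terms early?

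We answer both questions negatively, in the worst case, for algorithms that access the data through matrix–vector products, where reading one example counts as one product. Our problems are SVMs with $\mathcal W^\star=\emptyset$, nearly unit-norm examples, and a solution at distance at least $m^{-200}$ from every kink. Until it has used order $\min\{n,m/\log m\}$ products, an algorithm does essentially no better than a coin flip on any single term.

We also show that a constant factor more products suffice to identify every piece, if computation between products is free. For this class of problems, guessing one piece therefore has the same query complexity as solving exactly, up to a constant. Any $m\times n$ matrix can be read with $\min\{n,m\}$ products, so the worst-case saving from an empty $\mathcal W^\star$ is at most a factor of order $\log m$. That saving is attained when $n\ge m$.

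## 2 Piecewise linear query framework

We study the SVM instance of the formulation in [1], with labels absorbed into the examples:
$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\ f(\mathbf x):=\tfrac12\|\mathbf x\|^2+C\sum_{i=1}^m(1-\langle \mathbf a_i,\mathbf x\rangle)_+ . \tag{P}$$
Let $A$ be the matrix with rows $\mathbf a_i$, and let $\mathbf x^\star$ solve (P). Term $i$ has its *kink* on the hyperplane $\mathcal H_i=\{\mathbf x:\langle\mathbf a_i,\mathbf x\rangle=1\}$. Its *side* is $s_i=\operatorname{sign}(\langle\mathbf a_i,\mathbf x^\star\rangle-1)$.

We say that (P) has *clearance* $\mu>0$ if $\mathbf x^\star$ is at distance at least $\mu$ from every $\mathcal H_i$. In this case $\mathcal W^\star=\emptyset$, the support vectors are the examples with $s_i=-1$, and
$$\mathbf x^\star=C\sum_{i:\,s_i=-1}\mathbf a_i. \tag{1}$$

A *query* returns $A\mathbf v$ or $A^\top\mathbf y$ exactly, for a vector of the algorithm's choice. Algorithms may be adaptive and randomized, and may perform any measurable computation between queries. One query suffices for each of the following operations:

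- evaluating all $m$ terms at a point;
- merging any collection of linear pieces into one linear function;
- loading one example into a working set.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices and tuples of matrices. A *Gaussian* matrix has independent $N(0,1)$ entries. We write $s_{\min}$ for the least singular value.

## 3 Theoretical results

By (1), a guess for all the sides can be checked with two queries. A hard distribution must therefore hide a pattern that is easy to verify. We first give a mechanism for doing so and then apply it to screening and working sets.

### 3.1 A general mechanism for hiding piecewise linear structure

Fix an even $m$, a dimension $n$, and an integer budget $T$ with
$$1\le T\le c\min\{n,\ m/\log m\}, \tag{2}$$
where $c>0$ is a sufficiently small absolute constant. Define
$$N=m/2,\quad d=\min\{n,m\}-1,\quad r=T+1,\quad \kappa=m^{-90},\quad \nu=m^{-200}.$$

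Draw $\boldsymbol\sigma$ uniformly from $\{\pm1\}^N$ and set $\mathbf w=\boldsymbol\sigma/\sqrt N$. Independently, draw $\mathbf z$ uniformly from the unit vectors of $\mathbb R^d$ with first coordinate $1/m$. Set $\mathbf h=\kappa(2m\mathbf e_1-\mathbf z)$, so that $\langle\mathbf h,\mathbf z\rangle=\kappa$ and $\|\mathbf h\|\le3m\kappa$. The *secret* is $\omega=(\boldsymbol\sigma,\mathbf z)$.

Given $\omega$, draw independent Gaussian matrices $L\in\mathbb R^{N\times r}$, $K\in\mathbb R^{r\times r}$, $R\in\mathbb R^{d\times r}$ and $Z\in\mathbb R^{N\times d}$, conditioned on
$$\|L^\top\mathbf w\|\le\nu,\qquad \|R^\top\mathbf z\|\le\nu. \tag{3}$$
The *planted matrix* is
$$M=LKR^\top+\mathbf w\mathbf h^\top+\nu Z. \tag{4}$$

The rank-one *signal* $\mathbf w\mathbf h^\top$ will determine the sides. The *mask* $LKR^\top$ is much larger, but by (3) it nearly vanishes on the two vectors that enter the optimality conditions. The square factor $K$ keeps an algorithm with fewer than $r$ queries from finding directions in which the mask vanishes.

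**Lemma 3.1** (No coordinate of the secret is predictable; proven in Appendix A)**.** *Assume (2). Suppose a randomized algorithm makes at most $T$ queries to $M$ and outputs $I\in[N]$ and $\hat s\in\{\pm1\}$. Then $\Pr(\hat s=\sigma_I)\le\frac12+2m^{-3}$.*

The proof absorbs the signal into a small change of $L$ and $R$ that preserves every answer the algorithm received. A second moment calculation then shows that, on average over the secret, this change is negligible. What remains is invariant under $\boldsymbol\sigma\mapsto-\boldsymbol\sigma$.

Turning each row of $M$ into a pair of training examples gives our main result.

**Theorem 3.2** (No piece is predictable; proven in Appendix B)**.** *Let $m$ be even, let $n$ and $T$ satisfy (2), and set $C=2/m$. There is a distribution $\mathcal D=\mathcal D_{m,n,T}$ on $m\times n$ matrices with the following properties.*

1. *Almost surely, $\big|\|\mathbf a_i\|-1\big|\le m^{-2}$ for all $i$, and (P) has clearance $m^{-200}$.*
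2. *Every randomized algorithm that makes at most $T$ queries to $A\sim\mathcal D$ and outputs $I\in[m]$ and $\hat s\in\{\pm1\}$ satisfies*
$$\Pr(\hat s=s_I)\le\tfrac12+m^{-2}.$$

The algorithm may know $\mathcal D$, and it chooses $I$ after seeing all the answers.

**Relation to existing lower bounds** Braverman et al. [6] prove a linear lower bound in the dimension for estimating an extreme eigenvalue, and a nearly linear one for solving linear systems. Dereziński, Epperly, and Meyer [7] obtain the optimal dependence on the condition number for linear systems. Kornowski and Shamir [8] show that deterministic algorithms need $\tilde\Omega(\gamma^{-2/3})$ products to separate data with margin $\gamma$. Wu and Fang [9] obtain the same exponent for randomized algorithms that solve the associated matrix games.

These results have far better dependence on accuracy than ours. However, their bounds for optimization concern computing a whole approximate solution, and they do not assume that $\mathcal W^\star$ is small. Theorem 3.2 concerns one freely chosen bit under the assumption $\mathcal W^\star=\emptyset$. This assumption changes the answer: §4 shows that a linear lower bound is false for square problems in our class.

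Our proof borrows three ideas. The Gaussian block that survives adaptive queries (Lemma A.1) comes from [6], and a two-sided version appears in [9]. Likelihood ratios for adaptive queries to planted Gaussian matrices are used in [10]. Second moments over nearly balanced sign vectors are familiar from random number partitioning [11].

### 3.2 Limits of screening tests

We model screening in two stages. An algorithm first makes its queries. Then, for each $i$, it either abstains or declares a value of $s_i$. This decision may depend on the queries, their answers, the random bits, and the entire example $\mathbf a_i$, at no extra charge. The test is *safe* on $\mathcal D$ if, almost surely, none of its declarations is wrong.

**Corollary 3.3** (Screening removes nothing; proven in Appendix C)**.** *In the setting of Theorem 3.2, consider a test that is safe on $\mathcal D$ and makes at most $T-1$ queries. With probability at least $1-2/m$, it abstains on all $m$ terms.*

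**Relation to existing screening tests** Theorem 3.4 of [1] builds a ball containing $\mathbf x^\star$ and compares it with each kink. Corollary 3.3 applies to this test whenever the ball is computed within the budget. It applies equally to safe regions of any other shape, however costly the comparison with each kink may be.

### 3.3 Limits of working set algorithms

Suppose a working set algorithm uses a constant number of products per iteration, apart from loading examples. By Theorem 3.2, its iterations and loaded examples must together number $\Omega(T)$ before it can reliably identify any piece.

We make this precise for PW-BLITZ, which is Algorithm 1 of [1]. At iteration $t$, that algorithm selects a ball $\mathcal S_t$ using parameters $\beta_t$ and $\tau_t$, solves a subproblem, and obtains a suboptimality gap $\Delta_t$. Call term $i$ *touched* at iteration $t$ if the subproblem keeps it in piecewise form, or if $\mathcal H_i$ meets $\mathcal S_t$ after the radius is multiplied by $1+3m^{-2}$. The enlargement accounts for not knowing $\|\mathbf a_i\|$ exactly. Let $N_t$ be the number of distinct terms touched in the first $t$ iterations.

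**Corollary 3.4** (Many iterations or many terms; proven in Appendix C)**.** *In the setting of Theorem 3.2, run PW-BLITZ from $\mathbf y_0=\mathbf 0$ with exact subproblem solutions. Let $\beta_t$ and $\tau_t$ be any admissible functions of the earlier iterates, their products with $A$, and the examples kept in earlier subproblems. With probability at least $1-2/m$, every $t$ with $\Delta_t<\frac12m^{-400}$ satisfies*
$$2t+2+N_t\ge T.$$

On these problems $\Delta_0\le3$. With $\beta_t=0$ and $\tau_t$ a small constant times $\sqrt{\Delta_{t-1}}$, Theorem 3.3 of [1] shows that the stated gap is reached in $O(\log m)$ iterations. If $n\ge m/\log m$ and $T$ is maximal, those iterations must touch $\Omega(m/\log m)$ terms, although $\mathcal W^\star$ is empty.

## 4 Comparing the cost of one piece with the cost of all pieces

The term $n$ in (2) is optimal up to a constant, since $n$ queries reveal $A$. We now show that the term $m/\log m$ is optimal as well.

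The dual of (P) is to minimize $q(\boldsymbol\alpha)=\frac12\|A^\top\boldsymbol\alpha\|^2-\sum_i\alpha_i$ over $[0,C]^m$. When (P) has positive clearance, one of the $2^m$ vertices is optimal. A Gaussian sketch with $O(m/\log m)$ columns can distort distances to this vertex by a power of $m$. Algorithm 1 uses the sketch to discard vertices, and it compensates for the distortion with Frank–Wolfe steps.

---

**Algorithm 1** Sketched vertex elimination, with inputs $C$, $\mu$, $p$

---

Draw a Gaussian $\Omega\in\mathbb R^{n\times p}$ and compute $A\Omega$.
Set $\boldsymbol\alpha\leftarrow\mathbf 0$ and $\rho\leftarrow\sqrt{2Cm}$.
**while** $\rho\ge\mu$ **do**

1. Set $\mathcal C\leftarrow\{\boldsymbol\alpha'\in\{0,C\}^m:\|(A\Omega)^\top(\boldsymbol\alpha'-\boldsymbol\alpha)\|\le3\sqrt m\,\rho\}$. Report failure if $\mathcal C=\emptyset$.
2. Let $\boldsymbol\alpha$ be the result of $\lceil 9216e\,(m/p)\,4^{m/p}\rceil$ Frank–Wolfe steps for $q$ on $\operatorname{conv}\mathcal C$.
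3. Set $\rho\leftarrow\rho/2$.

Set $\hat{\mathbf s}\leftarrow\operatorname{sign}(AA^\top\boldsymbol\alpha-\mathbf 1)$ and $\hat{\mathbf x}\leftarrow C\sum_{i:\hat s_i=-1}\mathbf a_i$.
**return** $(\hat{\mathbf x},\hat{\mathbf s})$ if $\hat s_i(\langle\mathbf a_i,\hat{\mathbf x}\rangle-1)>0$ for all $i$. Otherwise report failure.

---

**Theorem 4.1** (Matching upper bound; proven in Appendix D)**.** *Let $1\le p\le m$ and $\Gamma=\log_2(2+\sqrt{Cm}/\mu)$. Algorithm 1 makes at most*
$$p+O\big((m/p)\,4^{m/p}\,\Gamma\big)$$
*queries. Unless it reports failure, it returns $\mathbf x^\star$ and all the sides. If (P) has clearance $\mu$, it fails with probability at most $2^{-p}+e^{-m/2}$.*

For large $m$, taking $p=\lceil8m/\log_2m\rceil$ gives $O(m/\log m)$ queries whenever $\Gamma\le\sqrt m$. This covers the problems of Theorem 3.2, for which $\Gamma=O(\log m)$. For problems with $C=2/m$ and clearance $m^{-200}$, with $m$ even and both dimensions large, the following two tasks thus have the same query complexity, $\Theta(\min\{n,m/\log m\})$:

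- guessing one side with probability $\frac12+\frac1m$;
- computing $\mathbf x^\star$ and every side with probability $0.99$.

**Relation to sketching** Refining a solution by means of a sketch follows the idea of the iterative Hessian sketch [12]. Sketches have also been used to select from finite families of candidate matrices [13]. Algorithm 1 saves a logarithmic factor by tolerating polynomial distortion. It enumerates vertices, so it establishes a query bound and is not a practical solver.

## 5 Discussion

A small $\mathcal W^\star$ makes a problem cheap to solve once its pieces are known. Our results show that it need not make the pieces cheap to find. In the query model, guarantees for screening or working sets need a further assumption, such as good conditioning, large clearance, or a distribution on the data.

The lower bound has three limitations. First, the model charges as much for one example as for a full product, so the bound does not constrain the number of epochs of dual coordinate ascent. Second, the hard distribution depends on $T$. Third, its clearance is very small, so the result concerns identifying pieces and says little about low-accuracy optimization.

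Some polynomial decay of the clearance in $T$ is unavoidable. For bounded examples and $C=2/m$, Frank–Wolfe on the whole dual box finds all the sides in $O(1+\mu^{-2})$ queries. We have not optimized the exponent $200$, and the largest clearance for which Theorem 3.2 holds remains open.

## Appendix A: Proof of Lemma 3.1

### A.1 Conventions

By fixing its random bits, we may assume that the algorithm is deterministic. By linearity, we may assume that its right queries $\mathbf v_j$ are orthonormal, and likewise its left queries $\mathbf y_j$. Collect them as the columns of $V$ and $Y$. Both matrices are functions of the *transcript* $\mathcal T$, the list of queries and answers.

Let $\Pr_\omega$ denote the planted experiment with secret $\omega$. In the *null experiment*, $L,K,R,Z$ are unconditioned and the algorithm queries
$$M_0=LKR^\top+\nu Z.$$
We write $\mathbb P$ and $\mathbb E$ for the null experiment, and $\mathbb E_\omega$ for an average over an independent secret. Set
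$$\delta=m^{-8},\qquad\theta=m^{-33},\qquad\varepsilon=3m\kappa/\theta=3m^{-56}.$$

Let $\zeta$ be the probability that a standard Gaussian vector in $\mathbb R^r$ has norm at most $(1-\delta)\nu$. This ball contains a cube of side $\nu/\sqrt r$ on which the density is at least $5^{-r}$. Hence $\zeta\ge(\nu/m)^r=m^{-201r}$.

By (2), $r\log m\le2cm$ and $r\le4cd$. For small $c$, it follows that $m$ and $d$ exceed any fixed constant, that $r\le\min\{N,d\}/4$, and that
$$\max\{e^{-N/8},\ m^r2^{-N},\ m^{-d/4},\ e^{-m^2}\}\le\delta\zeta^4/10. \tag{5}$$

We use two elementary estimates. First, a standard Gaussian vector with at most $4m^2$ coordinates has norm above $m^2-1$ with probability at most $e^{-m^2}$. Second, a Gaussian matrix $G$ with $r$ columns and at least $r$ rows satisfies
$$\Pr(s_{\min}(G)\le t)\le r^{3/2}t. \tag{6}$$
To prove (6), keep only $r$ rows. On the event in question, some column is within $\sqrt r\,t$ of the span of the others. Each such distance is distributed as $|N(0,1)|$, so a union bound applies.

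### A.2 Adaptive queries to Gaussian matrices

An *exploration* of a standard Gaussian vector $X$ has finitely many stages. At stage $j$, the earlier observations determine a subspace $F_j$ orthogonal to $F_1,\dots,F_{j-1}$, and the projection $\Pi_jX$ onto $F_j$ is observed. By induction and rotation invariance, $\Pi_jX$ is standard Gaussian on $F_j$ given the past. Adaptive queries to a matrix form an exploration once the known part of each answer is subtracted. We need two consequences.

**(G1)** If a fixed vector $G$ is added to $X$, the likelihood ratio of the observations $o_j$ is
$$\prod_j\exp\big(\langle\Pi_jG,o_j\rangle-\tfrac12\|\Pi_jG\|^2\big).$$
In particular, the transcript of our algorithm on $G+\nu Z$ has a density $\ell(\mathcal T\mid G)$ relative to its law at $G=0$. For fixed $\mathcal T$, this density depends on $G$ only through $GV$ and $G^\top Y$.

**(G2)** Let each $D_j\in F_j$ be bounded and determined by the past, and let $D=\sum_jD_j$. Then $\exp(\langle D,X\rangle-\frac12\|D\|^2)$ is the density of a probability measure $\mathbb Q$ under which $X-D$ is standard Gaussian.

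To verify (G2), append a last stage that observes the rest of $X$ and has zero shift. The density factors over the stages. Under $\mathbb Q$, each $\Pi_jX-D_j$ is therefore conditionally standard Gaussian on $F_j$. For a fixed vector $t$, successive conditioning gives
$$\mathbb E_{\mathbb Q}\,e^{\mathrm i\langle t,X-D\rangle+\|t\|^2/2}=\mathbb E_{\mathbb Q}\prod_je^{\mathrm i\langle\Pi_jt,\,\Pi_jX-D_j\rangle+\|\Pi_jt\|^2/2}=1,$$
which identifies the law of $X-D$.

**Lemma A.1** (after [6, 9])**.** *Let $K$ be an $r\times r$ Gaussian matrix, and let $\mathcal F$ be an event determined by at most $r-1$ adaptive queries to $K$. For $0<t\le1$,*
$$\Pr(\mathcal F,\ s_{\min}(K)\le t)\ge\tfrac t2\Pr(\mathcal F).$$

*Proof.* We use induction on $r$. For $r=1$, the event $\mathcal F$ is trivial and $\Pr(|N(0,1)|\le t)\ge t/2$.

For $r>1$, add a query if there is none. After transposing, scaling, and rotating, the first query is $K\mathbf e_1$. Condition on its answer, and rotate on the left to make the answer a multiple of $\mathbf e_1$. The other columns remain independent and Gaussian. Condition also on the first row. Then
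$$K=\begin{pmatrix}*&*\\\mathbf 0&K'\end{pmatrix},$$
where the starred entries are known and $K'$ is Gaussian of order $r-1$. Each later query can be answered with one query to $K'$. Multiplying on the left by vectors with first coordinate zero shows that $s_{\min}(K)\le s_{\min}(K')$. Apply the induction hypothesis to $K'$ and average. ∎

### A.3 The queries contain no approximate null vector

In the null experiment, define $B=KR^\top V$ and $U=K^\top L^\top Y$, with columns $\mathbf b_j$ and $\mathbf u_j$. Let
$$\mathcal G=\{\|(L,K,R)\|\le m^2,\ \ s_{\min}(B)\ge\theta,\ \ s_{\min}(U)\ge\theta\}.$$
A condition on a matrix with no columns holds by convention.

**Lemma A.2.** $\mathbb P(\mathcal G^c)\le m^{-7}$.

*Proof.* Let $\mathbf v$ be a unit vector in the span of $V$ that minimizes $\|M_0\mathbf v\|$, chosen as a function of $\mathcal T$. If there are no right queries, take $\mathbf v=\mathbf e_1$.

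Suppose that $\|(L,K,R,Z)\|\le m^2$ and $s_{\min}(B)<\theta$. Then $\|M_0\mathbf v\|\le m^2(\theta+\nu)$, so $\|LKR^\top\mathbf v\|\le3m^2\theta$. If also $s_{\min}(L)$ and $s_{\min}(K)$ exceed $m^{-11}$, then the event
$$\mathcal F=\{\|R^\top\mathbf v\|\le3m^{-9}\}$$
occurs. We bound its probability.

Condition on any $K$ with $s_{\min}(K)\le t$, and choose a unit vector $\boldsymbol\xi$ with $\|K\boldsymbol\xi\|\le t$. The standard Gaussian vector $\mathbf g=R\boldsymbol\xi$ is independent of $R(I-\boldsymbol\xi\boldsymbol\xi^\top)$, and
$$M_0=LK(I-\boldsymbol\xi\boldsymbol\xi^\top)R^\top+LK\boldsymbol\xi\mathbf g^\top+\nu Z.$$
Given $L$ and $R$, deleting the middle term only shifts the mean of a Gaussian matrix with noise level $\nu$. The deletion therefore changes the law of $(L,R,M_0)$ by at most $\mathbb E\|LK\boldsymbol\xi\|\|\mathbf g\|/\nu\le tm/\nu$ in total variation.

After the deletion, $\mathbf v$ is independent of $\mathbf g$. Since $\|R^\top\mathbf v\|\ge|\langle\mathbf g,\mathbf v\rangle|$, we obtain $\mathbb P(\mathcal F\mid K)\le3m^{-9}+tm/\nu$.

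On the other hand, given $(L,R,Z)$, the event $\mathcal F$ is determined by at most $r-1$ queries to $K$. Lemma A.1 and (6) give
$$\tfrac t2\,\mathbb P(\mathcal F)\le\mathbb P(\mathcal F,\ s_{\min}(K)\le t)\le r^{3/2}t\,(3m^{-9}+tm/\nu).$$
Dividing by $t$ and letting $t\to0$ yields $\mathbb P(\mathcal F)\le6m^{-7.5}$.

The transposed argument handles $U$. Adding the exceptional probabilities, we get $\mathbb P(\mathcal G^c)\le12m^{-7.5}+3m^{-9.5}+e^{-m^2}\le m^{-7}$. ∎

### A.4 Absorbing the signal into the mask

For each secret $\omega$, we build *targets* $\mathbf k_\omega,\mathbf l_\omega\in\mathbb R^r$ during the null experiment. Both start at zero.

- When $\mathbf b_j$ is formed, add to $\mathbf k_\omega$ a multiple of the component of $\mathbf b_j$ orthogonal to $\mathbf b_1,\dots,\mathbf b_{j-1}$, so that $\langle\mathbf k_\omega,\mathbf b_j\rangle=\langle\mathbf h,\mathbf v_j\rangle$.
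- When $\mathbf u_j$ is formed, update $\mathbf l_\omega$ in the same way, so that $\langle\mathbf l_\omega,\mathbf u_j\rangle=\kappa\langle\mathbf w,\mathbf y_j\rangle$.

An update is skipped if it cannot be made with an increment of norm at most $\varepsilon$.

On $\mathcal G$, no update is skipped. Indeed, by induction each update produces the minimum-norm solution of the equations so far. This solution has norm at most $\varepsilon$, and the increment is an orthogonal projection of it. Thus, on $\mathcal G$,
$$B^\top\mathbf k_\omega=V^\top\mathbf h,\quad U^\top\mathbf l_\omega=\kappa Y^\top\mathbf w,\quad\|\mathbf k_\omega\|\le\varepsilon,\quad\|\mathbf l_\omega\|\le\kappa/\theta. \tag{7}$$
Define the event
$$\mathcal E_\omega=\{\|L^\top\mathbf w-\mathbf k_\omega\|\le(1-\delta)\nu,\ \ \|R^\top\mathbf z-\mathbf l_\omega\|\le(1-\delta)\nu\}.$$

**Lemma A.3.** *For every $\omega$ and every measurable set $\mathcal F$ of transcripts,*
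$$\Pr\nolimits_\omega(\mathcal T\in\mathcal F)\ge(1-m\delta)\,\zeta^{-2}\,\mathbb P(\mathcal T\in\mathcal F,\ \mathcal E_\omega\cap\mathcal G).$$

*Proof.* Fix $\omega$, $\mathcal T$ and $K$. Then $V$ and $Y$ are fixed, and $\mathcal E_\omega\cap\mathcal G$ is a set of pairs $(L,R)$. Drop the subscript $\omega$ from the targets. On this set, define
$$\tilde{\mathbf h}=\mathbf h-RK^\top\mathbf k,\qquad\hat{\mathbf l}=\frac{\mathbf l}{\kappa-\mathbf k^\top K\mathbf l},$$
$$\hat L=L-\mathbf w\mathbf k^\top,\qquad\hat R=R-\tilde{\mathbf h}\hat{\mathbf l}^\top.$$
By (7), $|\mathbf k^\top K\mathbf l|\le\kappa/2$, $\|\hat{\mathbf l}\|\le2/\theta$ and $\|\tilde{\mathbf h}\|\le2m^4\varepsilon$. Hence
$$\|K^\top\mathbf k\|\,\|\hat{\mathbf l}\|\le6m^{-21},\qquad\|(\hat L-L,\hat R-R)\|\le15m^{-19}. \tag{8}$$
We establish three properties of the map $(L,R)\mapsto(\hat L,\hat R)$.

*It preserves the answers.* Expanding the product gives
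$$\hat LK\hat R^\top+\mathbf w\mathbf h^\top=LKR^\top+(\mathbf w-\hat LK\hat{\mathbf l})\,\tilde{\mathbf h}^\top.$$
By (7), $V^\top\tilde{\mathbf h}=\mathbf 0$ and
$$Y^\top\hat LK\hat{\mathbf l}=\frac{U^\top\mathbf l-(\mathbf k^\top K\mathbf l)\,Y^\top\mathbf w}{\kappa-\mathbf k^\top K\mathbf l}=Y^\top\mathbf w.$$
So (G1) gives $\ell(\mathcal T\mid\hat LK\hat R^\top+\mathbf w\mathbf h^\top)=\ell(\mathcal T\mid LKR^\top)$.

*Its image satisfies (3).* We have $\hat L^\top\mathbf w=L^\top\mathbf w-\mathbf k$, which has norm at most $\nu$. Put $\mathbf e=R^\top\mathbf z-\mathbf l$. Then $\langle\tilde{\mathbf h},\mathbf z\rangle=\kappa-\mathbf k^\top K\mathbf l-\mathbf k^\top K\mathbf e$, so
$$\hat R^\top\mathbf z=\mathbf e+(\mathbf k^\top K\mathbf e)\,\hat{\mathbf l}.$$
By (8), this has norm at most $(1+\delta)(1-\delta)\nu\le\nu$.

*It is injective and nearly preserves Gaussian measure.* Let $V_\perp$ complete $V$ to an orthonormal basis. Use the three coordinate blocks $V^\top R$, $L$ and $V_\perp^\top R$, in this order. The first block is unchanged and determines $\mathbf k$. The second is translated by $-\mathbf w\mathbf k^\top$. The first two blocks determine $\hat{\mathbf l}$, and the third is mapped to
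$$V_\perp^\top R\,(I+K^\top\mathbf k\,\hat{\mathbf l}^\top)-V_\perp^\top\mathbf h\,\hat{\mathbf l}^\top.$$
The map is thus triangular, with an invertible affine map in each block. Its Jacobian is $(1+\mathbf k^\top K\hat{\mathbf l})^{d-\operatorname{rank}V}$, which is at least $1-\delta$ by (8). By (8) and $\|(L,R)\|\le m^2$, the Gaussian density at $(\hat L,\hat R)$ is at least $1-\delta$ times the density at $(L,R)$.

To conclude, write $\Pr_\omega(\mathcal T\in\mathcal F)$ as the integral of $\ell(\mathcal T\mid\hat LK\hat R^\top+\mathbf w\mathbf h^\top)$ over $\mathcal T\in\mathcal F$ and Gaussian $(\hat L,K,\hat R)$ satisfying (3), divided by the Gaussian probability of (3). By scaling, that probability is at most $(1-\delta)^{-2r}\zeta^2$. For each fixed $(\mathcal T,K)$, restrict the integral to the image of our map and change variables. This proves the lemma with the factor $(1-\delta)^{2r+2}\ge1-m\delta$. ∎

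### A.5 Moment estimates

Define the following random variables in the null experiment:
$$\Lambda=\zeta^{-2}\,\mathbb E_\omega\mathbf 1_{\mathcal E_\omega},\qquad\Lambda_i=\zeta^{-2}\,\mathbb E_\omega\big[\sigma_i\mathbf 1_{\mathcal E_\omega}\big].$$

**Lemma A.4.** *We have $\mathbb E\Lambda\ge1-2\delta$, $\ \mathbb E\Lambda^2\le2m$, and $\mathbb E\Lambda_i^2\le2m\delta$ for all $i$.*

*Proof.* Let $\mathcal E^0_\omega$ be the event $\mathcal E_\omega$ with both targets replaced by zero. It does not involve the algorithm, has probability $\zeta^2$, and is unchanged when $\boldsymbol\sigma$ is negated. Let $\omega$ and $\omega'$ be independent secrets.

*Step 1: removing the targets.* Fix $\omega$ and $\omega'$. Let $\mathcal N$ be the event that, whenever $\lambda^2+\lambda'^2=1$,
$$\operatorname{dist}(\lambda\mathbf w+\lambda'\mathbf w',\operatorname{span}Y)\ge1/m\quad\text{and}\quad\operatorname{dist}(\lambda\mathbf z+\lambda'\mathbf z',\operatorname{span}V)\ge1/m.$$
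Let $\mathcal E$ be either $\mathcal E_\omega$ or $\mathcal E_\omega\cap\mathcal E_{\omega'}$, and let $\mathcal E^0$ be its version with zero targets. We claim that
$$|\mathbb P(\mathcal E)-\mathbb P(\mathcal E^0)|\le\delta\,\mathbb P(\mathcal E^0)+2\,\mathbb P(\mathcal N^c)+e^{-m^2}. \tag{9}$$

Given $K$ and $Z$, run the algorithm as an exploration of $X=(L,R)$. A right query observes $R^\top\mathbf v_j$ and then $L\mathbf b_j$. A left query observes $L^\top\mathbf y_j$ and then $R\mathbf u_j$.

Consider the stage that observes $L\mathbf b_j$. If $\mathbf b_j$ lies in the span of its predecessors, nothing new is observed and neither target changes. Otherwise, let $\hat{\mathbf b}$ be the unit vector along its new component. The subspace explored is
$$\{\mathbf y\hat{\mathbf b}^\top:\mathbf y\text{ is orthogonal to all earlier left queries}\}.$$
The increments of $\mathbf k_\omega$ and $\mathbf k_{\omega'}$ are $t\hat{\mathbf b}$ and $t'\hat{\mathbf b}$, where $|t|,|t'|\le\varepsilon$. Both are known before this stage.

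Take the shift at this stage to be $\mathbf y\hat{\mathbf b}^\top$, where $\mathbf y$ is the shortest vector orthogonal to the earlier left queries with $\langle\mathbf y,\mathbf w\rangle=t$ and $\langle\mathbf y,\mathbf w'\rangle=t'$. Use zero instead if no such vector has norm at most $2m\varepsilon$. Define shifts at the stages observing $R\mathbf u_j$ in the same way, using $\mathbf z$, $\mathbf z'$ and the increments of $\mathbf l_\omega$, $\mathbf l_{\omega'}$. All other shifts are zero.

The total shift $D=(D_L,D_R)$ has norm at most $2m\varepsilon\sqrt T\le m^2\varepsilon$. On $\mathcal N$, each required vector exists and has norm at most $\sqrt2\,m\varepsilon$. Hence, on $\mathcal N$,
$$D_L^\top\mathbf w=\mathbf k_\omega,\quad D_L^\top\mathbf w'=\mathbf k_{\omega'},\quad D_R^\top\mathbf z=\mathbf l_\omega,\quad D_R^\top\mathbf z'=\mathbf l_{\omega'}.$$
So on $\mathcal N$, the event $\mathcal E$ coincides with $\{X-D\in\mathcal E^0\}$. Under the measure $\mathbb Q$ of (G2), the latter event has probability $\mathbb P(\mathcal E^0)$.

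On $\{\|X\|\le m^2\}$ we have $|\log(d\mathbb Q/d\mathbb P)|\le2m^4\varepsilon\le\delta/2$. With $\mathcal J=\mathcal N\cap\{\|X\|\le m^2\}$, it follows that
$$(1-\delta)\,\mathbb P(\mathcal E^0)-\mathbb Q(\mathcal J^c)\le\mathbb P(\mathcal E)\le(1+\delta)\,\mathbb P(\mathcal E^0)+\mathbb P(\mathcal J^c).$$
Since $\|D\|\le1$, (G2) gives $\mathbb Q(\|X\|>m^2)\le e^{-m^2}$. Both $\mathbb P(\mathcal J^c)$ and $\mathbb Q(\mathcal J^c)$ are therefore at most $2\mathbb P(\mathcal N^c)+e^{-m^2}$. This proves (9).

*Step 2: degenerate pairs are rare.* In the null experiment, $V$ and $Y$ are independent of the secrets, so we may fix them.

If the first condition of $\mathcal N$ fails, one of $\mathbf w,\mathbf w'$ is within $\sqrt2/m$ of the span of $Y$ and the other. The corresponding sign vector is then within $1/2$ of a subspace of dimension at most $r$ that is independent of it. Sign vectors this close to the subspace have projections at mutual distance at least $1$, inside a ball of radius $\sqrt N$. By volume, there are at most $(1+2\sqrt N)^r\le m^r$ of them. The first condition thus fails with probability at most $2m^r2^{-N}$.

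Write $\mathbf z=(1/m,\sqrt{1-m^{-2}}\,\bar{\mathbf z})$, with $\bar{\mathbf z}$ uniform on the unit sphere of $\mathbb R^{d-1}$. If the second condition fails, one of $\bar{\mathbf z},\bar{\mathbf z}'$ is within $2/m$ of an $r$-dimensional subspace independent of it. By [14, Lemma 2.2], an orthogonal projection $\Pi$ of rank $j<d-1$ satisfies
$$\Pr\big(\|\Pi\bar{\mathbf z}\|^2\le bj/(d-1)\big)\le(eb)^{j/2}\qquad(0<b<1).$$
Take $j=d-1-r\ge d/2$ and $b=8/m^2$. The second condition then fails with probability at most $2m^{-d/4}$.

By (5), we conclude that
$$2\,\mathbb E_{\omega,\omega'}\mathbb P(\mathcal N^c)+e^{-m^2}\le\delta\zeta^4. \tag{10}$$

*Step 3: the second moment with zero targets.* We show that
$$\zeta^{-4}\,\mathbb E_{\omega,\omega'}\mathbb P(\mathcal E^0_\omega\cap\mathcal E^0_{\omega'})\le m. \tag{11}$$
The left side is the product of a factor for $L$ and a factor for $R$. Suppose two unit vectors have inner product $\rho$. Their images under $L^\top$, or under $R^\top$, have joint density at most $(2\pi)^{-r}(1-\rho^2)^{-r/2}$. The probability that both images have norm at most $(1-\delta)\nu$, divided by $\zeta^2$, is therefore at most
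$$\min\{1/\zeta,\ 2(1-\rho^2)^{-r/2}\}.$$

For $\rho=\langle\mathbf w,\mathbf w'\rangle$, we have $\mathbb E_{\omega,\omega'}e^{t\rho}\le e^{t^2/2N}$. Consequently $\Pr(|\rho|>1/2)\le2e^{-N/8}$. Averaging over $t\sim N(0,2r)$ also gives $\mathbb E_{\omega,\omega'}e^{r\rho^2}\le(1-2r/N)^{-1/2}\le\sqrt2$. Since $(1-\rho^2)^{-r/2}\le e^{r\rho^2}$ when $|\rho|\le1/2$, the factor for $L$ is at most $2\sqrt2+2e^{-N/8}/\zeta\le4$.

For $\rho=\langle\mathbf z,\mathbf z'\rangle$, put $\bar\rho=\langle\bar{\mathbf z},\bar{\mathbf z}'\rangle$. Then $1-\rho^2\ge(1-m^{-2})^2(1-\bar\rho^2)$. The density of $\bar\rho$ on $[-1,1]$ is at most $\sqrt d\,(1-\bar\rho^2)^{(d-4)/2}$. Since $r\le d-4$ and $(1-m^{-2})^{-r}\le2$, the factor for $R$ is at most $8\sqrt d$. As $32\sqrt d\le m$, this proves (11).

*Step 4: the three bounds.* Applying (9) to $\mathcal E_\omega$ and using (10) gives $\mathbb E\Lambda\ge1-2\delta$. Applying (9) to intersections and using (10) and (11) gives
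$$\zeta^{-4}\,\mathbb E_{\omega,\omega'}\big|\mathbb P(\mathcal E_\omega\cap\mathcal E_{\omega'})-\mathbb P(\mathcal E^0_\omega\cap\mathcal E^0_{\omega'})\big|\le m\delta+\delta\le2m\delta.$$
Hence $\mathbb E\Lambda^2\le m+2m\delta\le2m$. Finally,
$$\mathbb E\Lambda_i^2=\zeta^{-4}\,\mathbb E_{\omega,\omega'}\big[\sigma_i\sigma_i'\,\mathbb P(\mathcal E_\omega\cap\mathcal E_{\omega'})\big].$$
With zero targets, the right side vanishes by the symmetry $\boldsymbol\sigma'\mapsto-\boldsymbol\sigma'$. So $\mathbb E\Lambda_i^2\le2m\delta$. ∎

### A.6 Completing the proof

The outputs $I$ and $\hat s$ are functions of $\mathcal T$. For each $\omega$, apply Lemma A.3 to the transcripts on which $\hat s\ne\sigma_I$, and average over $\omega$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\Pr(\hat s\ne\sigma_I)&\ge\frac{1-m\delta}2\,\mathbb E\big[\mathbf 1_{\mathcal G}(\Lambda-\hat s\Lambda_I)\big]\\&\ge\frac{1-m\delta}2\Big(\mathbb E\Lambda-\sqrt{\mathbb P(\mathcal G^c)\,\mathbb E\Lambda^2}-\sqrt{\textstyle\sum_i\mathbb E\Lambda_i^2}\Big).\end{aligned}$$
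By Lemmas A.2 and A.4, the expression in parentheses is at least $1-2m^{-8}-\sqrt2\,m^{-3}-m^{-3}$. Thus $\Pr(\hat s\ne\sigma_I)\ge\frac12-2m^{-3}$. ∎

## Appendix B: Proof of Theorem 3.2

Draw $M$ from (4), and condition further on $\|(L,K,R,Z)\|\le m^2$. By (5), the discarded event has probability at most $e^{-m^2}/\zeta^2\le\delta$.

Let $M_i\in\mathbb R^d$ be row $i$ of $M$, and let $\eta=\sqrt{1-2\delta^2\kappa^2}$. Define $m=2N$ examples by
$$\mathbf a_i^\pm=\Big(\eta,\ \delta\big(2m\kappa\mathbf e_1\pm\sqrt N\,M_i\big)\Big),\qquad i\in[N],$$
padded with zeros to dimension $n$. Let $\mathcal D$ be the law of the resulting matrix. Since $\|M\|\le2m^6$, we have $\big|\|\mathbf a_i^\pm\|^2-1\big|\le4m^{-3}$. This gives the norm condition.

By (3),
$$M^\top\mathbf w=\mathbf h+\mathbf e,\qquad M\mathbf z=\kappa\mathbf w+\mathbf e',\qquad\|\mathbf e\|,\|\mathbf e'\|\le2m^4\nu.$$
Recall that $C=1/N$, and consider the point
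$$\hat{\mathbf x}=C\sum_{i=1}^N\mathbf a_i^{-\sigma_i}=\big(\eta,\ \delta(2m\kappa\mathbf e_1-M^\top\mathbf w)\big)=\big(\eta,\ \delta(\kappa\mathbf z-\mathbf e)\big).$$
Using $z_1=1/m$ and the definition of $\eta$, we find
$$\delta^{-2}\big(\langle\mathbf a_i^\pm,\hat{\mathbf x}\rangle-1\big)=\pm\kappa^2\sigma_i-2m\kappa\langle\mathbf e_1,\mathbf e\rangle\pm\sqrt N\,(\kappa\mathbf e'-M\mathbf e)_i.$$
The last two terms have total magnitude at most $m^{11}\nu\le\kappa^2/2$.

So $\hat{\mathbf x}$ lies on no kink, and the terms with positive loss at $\hat{\mathbf x}$ are exactly those of the examples $\mathbf a_i^{-\sigma_i}$. Therefore $\nabla f(\hat{\mathbf x})=\mathbf 0$ and $\hat{\mathbf x}=\mathbf x^\star$. The side of $\mathbf a_i^\pm$ is $\pm\sigma_i$. The distance from $\mathbf x^\star$ to each kink is at least $\delta^2\kappa^2/4\ge m^{-200}$.

Each query to $A$ can be answered with one query to $M$, and a guess for a side is a guess for a coordinate of $\boldsymbol\sigma$. By Lemma 3.1, the success probability under $\mathcal D$ is at most $(\frac12+2m^{-3})/(1-\delta)\le\frac12+m^{-2}$. ∎

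## Appendix C: Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3.** Let $p_i$ be the probability that the test declares a side for term $i$. For fixed $i$, run the test and load $\mathbf a_i$ with one further query. Output the declared side, or a fair coin if the test abstains. This uses at most $T$ queries and is correct with probability $\frac12+\frac{p_i}2$. Theorem 3.2 gives $p_i\le2m^{-2}$. Summing over $i$ proves the claim. ∎

**Corollary 3.4.** We simulate PW-BLITZ with queries, using the notation and conditions C1–C3 of [1]. Computing $\mathbf x_0=CA^\top\mathbf 1$ and $A\mathbf x_0$ takes two queries. At iteration $t$, we know $A\mathbf x_{t-1}$ and $A\mathbf y_{t-1}$. We therefore know $A\mathbf c_t$, where $\mathbf c_t$ is the center of $\mathcal S_t$.

Load every example not yet loaded that satisfies $|\langle\mathbf a_i,\mathbf c_t\rangle-1|\le(1+m^{-2})\tau_t$. By the norm condition, its kink is within $(1+3m^{-2})\tau_t$ of $\mathbf c_t$, so its term is touched. For loaded examples, C1–C3 can be checked directly.

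For every other example, the kink misses $\mathcal S_t$, so C1 holds. Condition C2 always holds for a hinge. Such a term was linear in the previous subproblem, so C3 holds exactly when that linear piece is the one active at $\mathbf y_{t-1}$. We can therefore determine which terms remain piecewise, and we load those examples too.

One query merges the linear terms, after which the subproblem is fully known. One more query gives $A\mathbf x_t$. The line search, $A\mathbf y_t$ and $\Delta_t$ need no further queries. Thus $t$ iterations cost at most $2t+2+N_t$ queries.

If $\Delta_t<\frac12m^{-400}$, strong convexity gives $\|\mathbf y_t-\mathbf x^\star\|<m^{-200}$. The signs of $A\mathbf y_t-\mathbf 1$ are then the true sides. Run the simulation for at most $T-1$ queries, declare all the sides if such a gap occurs, and abstain otherwise. This test is safe on $\mathcal D$. By Corollary 3.3, it makes a declaration with probability at most $2/m$. ∎

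## Appendix D: Proof of Theorem 4.1

The sketch costs $p$ queries. There are $O(\Gamma)$ rounds, each Frank–Wolfe step costs two queries, and the final check costs a constant number. This gives the query bound. If the final check succeeds, then $f$ is differentiable at $\hat{\mathbf x}$ with zero gradient, so the output is correct.

Now assume clearance $\mu$. Let $\alpha_i^\star=C$ if $s_i=-1$, and $\alpha_i^\star=0$ otherwise. By (1), $\mathbf x^\star=A^\top\boldsymbol\alpha^\star$. For $\boldsymbol\alpha\in[0,C]^m$,
$$q(\boldsymbol\alpha)-q(\boldsymbol\alpha^\star)=\tfrac12\|A^\top\boldsymbol\alpha-\mathbf x^\star\|^2+\langle A\mathbf x^\star-\mathbf 1,\boldsymbol\alpha-\boldsymbol\alpha^\star\rangle\ge\tfrac12\|A^\top\boldsymbol\alpha-\mathbf x^\star\|^2. \tag{12}$$

Let $\lambda=p\,4^{-m/p}/(4e)$. Except with probability $e^{-m/2}+2^{-p}$, the sketch has both of the following properties:

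- (a) $\|\Omega^\top\mathbf x\|\le3\sqrt m\,\|\mathbf x\|$ for every $\mathbf x$ in the row space of $A$.
- (b) $\|\Omega^\top A^\top(\boldsymbol\alpha'-\boldsymbol\alpha^\star)\|^2\ge\lambda\|A^\top(\boldsymbol\alpha'-\boldsymbol\alpha^\star)\|^2$ for every vertex $\boldsymbol\alpha'$.

Property (a) is the standard operator norm bound for a Gaussian matrix with at most $m$ rows and at most $m$ columns. Property (b) follows from $\Pr(\chi_p^2\le\lambda)\le(e\lambda/p)^{p/2}=2^{-m-p}$ and a union bound over the vertices.

Under (a) and (b), we show that $\|A^\top\boldsymbol\alpha-\mathbf x^\star\|\le\rho$ holds initially and after every round. It holds initially because $\frac12\|\mathbf x^\star\|^2\le f(\mathbf 0)=Cm$.

Suppose it holds at the start of a round. By (a), $\boldsymbol\alpha^\star\in\mathcal C$. By (b) and the triangle inequality, every $\boldsymbol\alpha'\in\mathcal C$ satisfies $\|A^\top(\boldsymbol\alpha'-\boldsymbol\alpha^\star)\|\le6\rho\sqrt{m/\lambda}$. Hence
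$$C_q:=\max_{\boldsymbol\alpha',\boldsymbol\alpha''\in\operatorname{conv}\mathcal C}\|A^\top(\boldsymbol\alpha'-\boldsymbol\alpha'')\|^2\le144m\rho^2/\lambda.$$
The quantity $C_q$ is the curvature constant of $q$ on $\operatorname{conv}\mathcal C$. By [15, Theorem 1], $J\ge1$ Frank–Wolfe steps from any point of this set, with step sizes $2/(j+2)$, leave an objective error of at most $2C_q/(J+2)$. Algorithm 1 takes $J\ge2304m/\lambda$, so the error is at most $\rho^2/8$. By (12), the new distance is at most $\rho/2$.

When the loop ends, $A^\top\boldsymbol\alpha$ is at distance less than $\mu$ from $\mathbf x^\star$. The two points lie on the same side of every kink, so $\hat{\mathbf s}=\mathbf s$ and the final check succeeds. ∎
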